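\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{stmaryrd}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Bas}{\mathcal{B}}
\newcommand{\BasC}{\mathcal{C}}
\newcommand{\enc}[1]{\llbracket#1\rrbracket}
\newcommand{\proofcase}[1]{\par\smallskip\noindent\textbf{#1.}\ }

\title{Support is Search, by Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Take the bases of Sandqvist's semantics for intuitionistic propositional
logic to be finite hereditary Harrop programs with a quantifier over atoms.
Gheorghiu has shown that a formula is then supported in a base exactly when
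its encoding as a goal is derivable from that base. His proof rests on
syntactic lemmas of renaming, monotonicity, inversion, identity,
elaboration, and cut. We give a short, self-contained proof of the same
theorem that uses none of these. The method is normalisation by evaluation:
one induction on formulae and one on derivations show that search agrees
with forcing in a Kripke model whose worlds are the programs. The forcing
conditions of the encoded formulae are then the clauses that define support.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Proof-theoretic semantics explains the logical constants in terms of
inference. Sandqvist's \emph{base-extension semantics} for intuitionistic
propositional logic~\cite{Sandqvist} starts from a \emph{base} $\Bas$, a set
of rules for deriving atoms, and extends derivability to a relation
$\Vdash_{\Bas}$ of \emph{support} on all formulae. The definition is far from
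finitary. Its clause for implication speaks of all extensions of the base,
its clause for falsum of all atoms, and its clause for disjunction of both.

Gheorghiu~\cite{Gheorghiu} has shown that support nevertheless has finite
witnesses, when the bases are the finite programs of a hereditary Harrop
language with a quantifier over atoms. He translates each formula $\varphi$
into a goal $\enc{\varphi}$ of that language and proves, for every such base,
that
\[
  \Vdash_{\Bas}\varphi \quad\text{iff}\quad \Bas\vdash_O\enc{\varphi},
\]
where $\vdash_O$ is derivability by goal-directed search. This paper gives a
simpler proof of that theorem, with the same bases, the same rules of search,
and the same encoding (Theorem~\ref{thm:main}).

The difficulty is that search examines one case where support examines all.
Search establishes an implication in a single extension of the program, and
a universal goal at a single fresh atom. Gheorghiu, following a method of
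Miller~\cite{Miller}, closes the gap by first developing the proof theory of
search. He proves height-preserving renaming and monotonicity, then
inversion, then identity by a double induction, then a lemma on elaborated
clauses, and then cut by another double
induction~\cite[Lemmas 2.12--2.14 and 4.6--4.8]{Gheorghiu}. These feed an
induction on $\varphi$ in which falsum, implication, and disjunction each
need an argument in both directions. His later account~\cite{Operational}
sketches the same route for a variant with atomic clause heads.

We show that this development can be omitted. We interpret the language of
programs and goals in a Kripke model whose worlds are the programs, and prove
two lemmas. The first, by induction on formulae, says that every program
forces its own clauses and derives every goal that it forces. The second, by
induction on derivations, is ordinary soundness. Together they say that
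search is forcing. The theorem follows on unfolding what it means to force
$\enc{\varphi}$.

The pattern is a known one. It is the \emph{normalisation by evaluation} of
Berger and Schwichtenberg~\cite{BS}, in the Kripke-semantic form given to it
by Coquand~\cite{Coquand} and extended to the universal quantifier by
Herbelin and Lee~\cite{HL}. Our contribution is to apply it to Gheorghiu's
theorem in a way that needs no preliminary theory of derivations. Two choices
make this possible. An atom is forced when it is derivable in \emph{every
extension} of the program, so that monotonicity of search, and with it
renaming, need not be proved in advance. And backchaining is generalised to
compound heads, so that a clause can be taken apart one connective at a time.
Renaming, monotonicity, identity, and cut are recovered afterwards in a line
or two each (Corollary~\ref{cor:structural}).

\subsection*{Organisation}

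Sections~\ref{sec:programs} and~\ref{sec:bes} contain only definitions,
those of search and of support respectively. Section~\ref{sec:main} states
the theorem and contains the whole proof. Section~\ref{sec:discussion}
compares the two proofs and notes what ours requires of the class of bases.

\section{Clausal Programs}
\label{sec:programs}

The definitions of this section are those of~\cite[Section 2]{Gheorghiu},
which adapts the hereditary Harrop language of Miller et al.~\cite{MNPS}. Let
$\mathrm{At}$ be an infinite set of \emph{atoms} $A,B,\ldots$, and let $X$
range over a separate infinite set of \emph{variables}.

\begin{definition}[Definite formulae, goals, programs]
With $\alpha$ standing for an atom or a variable, the \emph{definite
formulae} $D$ and the \emph{goals} $G$ are given by
\begin{align*}
  D &\;::=\; \alpha \mid G\supset D \mid D\cap D \mid \forall X\,D,\\
  G &\;::=\; \alpha \mid D\supset G \mid G\cap G \mid G\cup G
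             \mid \forall X\,G.
\end{align*}
A \emph{clausal formula} $F$ is a formula of either kind. Clausal formulae
are assumed closed, except where they appear as the body of a quantifier. A
\emph{program} is a finite set of definite formulae.
\end{definition}

The letters $P,Q,R$ denote programs, and $Q$ is an \emph{extension} of $P$ if
$Q\supseteq P$. An atom is \emph{fresh} for the formulae and programs in
which it does not occur. Substitution of an atom $A$ for the free occurrences
of $X$ is written $F[A/X]$.

The \emph{components} of a formula built by a binary connective are its two
immediate subformulae; those of $\forall X\,F$ are the instances $F[A/X]$,
for $A\in\mathrm{At}$. The \emph{size} of a formula counts its connectives
and quantifiers. Since only atoms are substituted, a formula is larger than
each of its components.

\begin{definition}[Search]
The \emph{elaboration} $[P]$ is the closure of $P$ under the following
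steps, where $i\in\{1,2\}$ and $A$ is any atom:
\begin{align*}
  D_1\cap D_2 &\;\rightsquigarrow\; D_i \tag{E1}\\
  \forall X\,D &\;\rightsquigarrow\; D[A/X] \tag{E2}\\
  G\supset(D_1\cap D_2) &\;\rightsquigarrow\; G\supset D_i \tag{E3}\\
  G\supset\forall X\,D &\;\rightsquigarrow\; G\supset D[A/X] \tag{E4}\\
  G\supset(G'\supset D) &\;\rightsquigarrow\; (G\cap G')\supset D. \tag{E5}
\end{align*}
\emph{Derivability}, written $P\vdash_O G$, is the least relation closed
under the rules of Figure~\ref{fig:search}.
\end{definition}

\begin{figure}[ht]
\hrule
\vspace{2mm}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}l@{\quad}l@{\quad}l@{}}
  \textsc{Fact}      & $P\vdash_O A$ & if $A\in[P]$\\
  \textsc{Backchain} & $P\vdash_O A$
     & if $G\supset A\in[P]$ and $P\vdash_O G$ for some $G$\\
  \textsc{And}       & $P\vdash_O G_1\cap G_2$
     & if $P\vdash_O G_1$ and $P\vdash_O G_2$\\
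  \textsc{Or}        & $P\vdash_O G_1\cup G_2$
     & if $P\vdash_O G_1$ or $P\vdash_O G_2$\\
  \textsc{Augment}   & $P\vdash_O D\supset G$ & if $P\cup\{D\}\vdash_O G$\\
  \textsc{Generic}   & $P\vdash_O\forall X\,G$
     & if $P\vdash_O G[A/X]$ for some $A$ fresh for $P$, $G$
\end{tabular}
\vspace{2mm}
\hrule
\caption{Goal-directed search.}
\label{fig:search}
\end{figure}

\section{Base-extension Semantics}
\label{sec:bes}

The \emph{propositional formulae} $\varphi,\psi$ are built from atoms and
$\bot$ by $\land$, $\lor$, and $\to$. The clauses that interpret them are
Sandqvist's~\cite{Sandqvist}. The class of bases is
Gheorghiu's~\cite[Definition 3.1]{Gheorghiu}, and differs from the class that
Sandqvist used.

\begin{definition}[Base, support]
A \emph{base} is a program. \emph{Support} is defined by recursion on
propositional formulae as in Figure~\ref{fig:support}, where $\Bas$ and
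$\BasC$ range over bases and $\Gamma$ over finite sets of propositional
formulae.
\end{definition}

\begin{figure}[ht]
\hrule
\vspace{2mm}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}l@{\quad}l@{\quad}l@{\quad}l@{}}
  (At) & $\Vdash_{\Bas}A$ & iff & $\Bas\vdash_O A$\\
  ($\bot$) & $\Vdash_{\Bas}\bot$ & iff & $\Vdash_{\Bas}A$ for all atoms $A$\\
  ($\land$) & $\Vdash_{\Bas}\varphi\land\psi$ & iff
     & $\Vdash_{\Bas}\varphi$ and $\Vdash_{\Bas}\psi$\\
  ($\to$) & $\Vdash_{\Bas}\varphi\to\psi$ & iff & $\varphi\Vdash_{\Bas}\psi$\\
  ($\lor$) & $\Vdash_{\Bas}\varphi\lor\psi$ & iff
     & for all atoms $A$ and all $\BasC\supseteq\Bas$,\\
  & & & if $\varphi\Vdash_{\BasC}A$ and $\psi\Vdash_{\BasC}A$, then
        $\Vdash_{\BasC}A$\\
  (Inf) & $\Gamma\Vdash_{\Bas}\varphi$ & iff
     & every $\BasC\supseteq\Bas$ supporting all of $\Gamma$ supports
       $\varphi$
\end{tabular}
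\vspace{2mm}
\hrule
\caption{The clauses for support.}
\label{fig:support}
\end{figure}

\section{Forcing and the Main Theorem}
\label{sec:main}

Gheorghiu's encoding is a form of the Russell--Prawitz translation, with the
quantifier confined to atoms as in the work of Ferreira and
Ferreira~\cite{FF}.

\begin{definition}[Encoding]
The clausal formula $\enc{\varphi}$ is defined by
\begin{gather*}
  \enc{A}=A, \qquad \enc{\bot}=\forall X\,X,\\
  \enc{\varphi\land\psi}=\enc{\varphi}\cap\enc{\psi}, \qquad
  \enc{\varphi\to\psi}=\enc{\varphi}\supset\enc{\psi},\\
  \enc{\varphi\lor\psi}=\forall X\,
    \bigl(((\enc{\varphi}\supset X)\cap(\enc{\psi}\supset X))\supset X\bigr),
\end{gather*}
with $X$ a new variable. It is closed and does not contain $\cup$, so it is
generated by both grammars of Section~\ref{sec:programs}. In particular, it
is a goal.
\end{definition}

\begin{theorem}[{Gheorghiu~\cite[Theorem 4.2]{Gheorghiu}}]
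\label{thm:main}
Let $\Bas$ be a base, that is, a finite set of closed definite formulae, and
let $\varphi$ be a propositional formula. Then
\[
  \Vdash_{\Bas}\varphi \qquad\text{iff}\qquad \Bas\vdash_O\enc{\varphi}.
\]
\end{theorem}

We compare both sides with a third relation.

\subsection*{The model of programs}

\begin{definition}[Forcing]
The relation $P\vDash F$, read `$P$ forces $F$', is defined for all programs
and clausal formulae by recursion on the size of $F$:
\[
\begin{array}{l@{\quad}l@{\quad}l}
  P\vDash A & \text{iff} & Q\vdash_O A\text{ for all }Q\supseteq P;\\[2pt]
  P\vDash F_1\cap F_2 & \text{iff} & P\vDash F_1\text{ and }P\vDash F_2;\\[2pt]
  P\vDash F_1\cup F_2 & \text{iff} & P\vDash F_1\text{ or }P\vDash F_2;\\[2pt]
  P\vDash F_1\supset F_2 & \text{iff}
     & \text{for all }Q\supseteq P,\text{ if }Q\vDash F_1
       \text{ then }Q\vDash F_2;\\[2pt]
  P\vDash\forall X\,F & \text{iff} & P\vDash F[A/X]\text{ for all atoms }A.
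\end{array}
\]
A program forces a set of formulae if it forces each member.
\end{definition}

Forcing is \emph{persistent}: if $P\vDash F$ and $Q\supseteq P$, then
$Q\vDash F$. This is built into the clauses for atoms and for $\supset$, and
the other three clauses inherit it from the components.

Say that $P$ \emph{supplies} a definite formula $D$ if
\[
  D\in[P], \qquad\text{or}\qquad
  G\supset D\in[P]\text{ and }P\vdash_O G\text{ for some }G.
\]
These are the conditions of \textsc{Fact} and \textsc{Backchain}, with $D$ in
place of the atom.

\begin{lemma}[Reification and reflection]
\label{lem:reify}
Let $P$ be a program and $F$ a clausal formula.
\begin{enumerate}
\item[(i)] If $F$ is a goal and $P\vDash F$, then $P\vdash_O F$.
\item[(ii)] If $F$ is definite and every extension of $P$ supplies $F$, then
$P\vDash F$. In particular, $P\vDash F$ whenever $F\in P$.
\end{enumerate}
\end{lemma}

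\begin{proof}
We prove (i) and (ii) together, for all $P$, by induction on the size of $F$.
For (i), suppose that $P\vDash F$.

\proofcase{Case $F=A$} Take $Q=P$ in the clause for atoms.

\proofcase{Cases $F=G_1\cap G_2$ and $F=G_1\cup G_2$} Apply (i) to the
components that $P$ forces, and then \textsc{And} or \textsc{Or}.

\proofcase{Case $F=\forall X\,G$} Since $P$ is finite, some atom $A$ is fresh
for $P$ and $G$. Apply (i) to $P\vDash G[A/X]$, and then \textsc{Generic}.

\proofcase{Case $F=D\supset G$} By (ii) for $D$, the extension $P\cup\{D\}$
forces $D$. It therefore forces $G$. Apply (i) to $G$, and then
\textsc{Augment}.

\medskip
For (ii), suppose that every extension of $P$ supplies $F$.

\proofcase{Case $F=A$} Every extension of $P$ derives $A$, by \textsc{Fact}
or \textsc{Backchain}. That is, $P\vDash A$.

\proofcase{Cases $F=D_1\cap D_2$ and $F=\forall X\,D$} By (E1)--(E4), a
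program that supplies $F$ supplies each of its components. By (ii) for the
components, $P$ forces all of them, and so forces $F$.

\proofcase{Case $F=G\supset D$} Let $Q\supseteq P$ force $G$; we need
$Q\vDash D$. By (ii) for $D$, it is enough that every $R\supseteq Q$ supplies
$D$. Such an $R$ forces $G$ by persistence, so $R\vdash_O G$ by (i) for $G$.
Moreover, $R$ supplies $G\supset D$, in one of two ways. If
$G\supset D\in[R]$, then $R$ supplies $D$ by definition. If
$G'\supset(G\supset D)\in[R]$ with $R\vdash_O G'$, then
$(G'\cap G)\supset D\in[R]$ by (E5) and $R\vdash_O G'\cap G$ by \textsc{And},
so again $R$ supplies $D$.
\end{proof}

Soundness is stated, as in first-order logic, relative to an assignment of
values to the names. For a function $\sigma\colon\mathrm{At}\to\mathrm{At}$,
let $F\sigma$ be $F$ with each atom $A$ replaced by $\sigma(A)$, and likewise
for sets of formulae. Note that $(F[A/X])\sigma=(F\sigma)[\sigma(A)/X]$.

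\begin{lemma}[Soundness]
\label{lem:sound}
Suppose that $P\vdash_O G$. For every program $Q$ and every
$\sigma\colon\mathrm{At}\to\mathrm{At}$, if $Q\vDash P\sigma$ then
$Q\vDash G\sigma$.
\end{lemma}

\begin{proof}
Each elaboration step preserves being forced by $Q$. For (E1) and (E2), use
the clauses for $\cap$ and $\forall$. For (E3) and (E4), use the same clauses
at any extension of $Q$ that forces the antecedent. For (E5), an extension of
$Q$ that forces both antecedents forces the head, by two uses of the clause
for $\supset$. Since $D\rightsquigarrow D'$ implies
$D\sigma\rightsquigarrow D'\sigma$, it follows that
\begin{equation}
  Q\vDash P\sigma \quad\text{implies}\quad Q\vDash[P]\sigma.
  \label{eq:elab}
\end{equation}
We now argue by induction on the derivation of $P\vdash_O G$, for all $Q$ and
$\sigma$. Assume $Q\vDash P\sigma$.

\proofcase{Case \textsc{Fact}} Here $G\in[P]$, and \eqref{eq:elab} applies.

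\proofcase{Case \textsc{Backchain}} Here $G'\supset G\in[P]$ and
$P\vdash_O G'$. Then $Q$ forces $G'\sigma\supset G\sigma$ by \eqref{eq:elab},
and $G'\sigma$ by the induction hypothesis. So it forces $G\sigma$.

\proofcase{Cases \textsc{And} and \textsc{Or}} Use the induction hypothesis
and the clause for $\cap$ or $\cup$.

\proofcase{Case \textsc{Augment}} Here $G=D\supset G'$ and
$P\cup\{D\}\vdash_O G'$. Any $R\supseteq Q$ that forces $D\sigma$ also forces
$P\sigma$, by persistence, and so forces $G'\sigma$ by the induction
hypothesis. Thus $Q\vDash G\sigma$.

\proofcase{Case \textsc{Generic}} Here $G=\forall X\,G'$ and
$P\vdash_O G'[A/X]$, with $A$ fresh for $P$ and $G'$. Given any atom $B$, let
$\tau$ send $A$ to $B$ and agree with $\sigma$ elsewhere. By freshness,
$P\tau=P\sigma$ and $(G'[A/X])\tau=(G'\sigma)[B/X]$. The induction hypothesis
for $\tau$ therefore gives $Q\vDash(G'\sigma)[B/X]$. Thus $Q\vDash G\sigma$.
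\end{proof}

\subsection*{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every program $P$ and goal $G$,
\begin{equation}
  P\vdash_O G \qquad\text{iff}\qquad P\vDash G.
  \label{eq:main}
\end{equation}
From right to left, this is Lemma~\ref{lem:reify}(i). From left to right,
$P\vDash P$ by Lemma~\ref{lem:reify}(ii), so Lemma~\ref{lem:sound} applies
with $Q=P$ and $\sigma$ the identity.

It remains to check that the relation $\Bas\vDash\enc{\varphi}$ obeys the
recursion that defines $\Vdash_{\Bas}\varphi$. It obeys (At) by
\eqref{eq:main}. For the connectives, the definition of forcing gives
\[
\begin{array}{l@{\quad}l@{\quad}l}
  \Bas\vDash\enc{\bot} & \text{iff}
     & \Bas\vDash\enc{A}\text{ for all atoms }A;\\[2pt]
  \Bas\vDash\enc{\varphi\land\psi} & \text{iff}
     & \Bas\vDash\enc{\varphi}\text{ and }\Bas\vDash\enc{\psi};\\[2pt]
  \Bas\vDash\enc{\varphi\to\psi} & \text{iff}
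     & \enc{\varphi}\vDash_{\Bas}\enc{\psi};\\[2pt]
  \Bas\vDash\enc{\varphi\lor\psi} & \text{iff}
     & \text{for all atoms }A\text{ and all }\BasC\supseteq\Bas,\\
   & & \text{if }\enc{\varphi}\vDash_{\BasC}\enc{A}\text{ and }
       \enc{\psi}\vDash_{\BasC}\enc{A},\text{ then }\BasC\vDash\enc{A}.
\end{array}
\]
Here $F\vDash_{\BasC}F'$ means, as in (Inf), that every extension of $\BasC$
forcing $F$ forces $F'$. These are the clauses ($\bot$), ($\land$), ($\to$),
and ($\lor$). Hence, by induction on $\varphi$ for all bases,
$\Vdash_{\Bas}\varphi$ iff $\Bas\vDash\enc{\varphi}$; and by \eqref{eq:main}
the latter holds iff $\Bas\vdash_O\enc{\varphi}$.
\end{proof}

The structural properties of search played no part in the proof. They follow
from the same two lemmas.

\begin{corollary}
\label{cor:structural}
Let $P$ and $Q$ be programs, $G$ a goal, and $F$ a formula that is both
definite and a goal.
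\begin{enumerate}
\item[(i)] \emph{Renaming and monotonicity.} If $P\vdash_O G$ and
$Q\supseteq P\sigma$, where $\sigma\colon\mathrm{At}\to\mathrm{At}$, then
$Q\vdash_O G\sigma$.
\item[(ii)] \emph{Identity.} If $F\in[P]$, then $P\vdash_O F$.
\item[(iii)] \emph{Cut.} If $P\vdash_O F$ and $Q\cup\{F\}\vdash_O G$, then
$P\cup Q\vdash_O G$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:main}, it is enough to prove each conclusion with $\vDash$ in
place of $\vdash_O$. Recall that a program forces its own members. In (i),
therefore, $Q\vDash P\sigma$, and Lemma~\ref{lem:sound} applies. In (ii),
$P\vDash[P]$ by \eqref{eq:elab}. In (iii), $P\cup Q$ forces $Q$, and it forces
$F$ by \eqref{eq:main} and persistence; so Lemma~\ref{lem:sound} applies.
\end{proof}

\begin{remark}[Precedents]
Kripke models whose worlds are programs are due to Miller~\cite{Miller}, and
\eqref{eq:main} is the analogue of his theorem for the present language.
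Lemma~\ref{lem:reify} is the reify--reflect induction of normalisation by
evaluation~\cite{BS,Coquand}, the supplied formulae playing the part of the
types of neutral terms. The closest form of that argument is Herbelin and
Lee's~\cite{HL}, which obtains cut elimination for a sequent calculus with
implication and universal quantification from a constant-domain model.
Making atoms persistent by quantifying over extensions is the device familiar
from the modal translation of intuitionistic logic.

Semantic proofs of cut elimination are also known in logic programming: see
Amato, DeMarco, and Lipton~\cite{ADL} for higher-order hereditary Harrop
formulae. On the side of support, Gu et al.~\cite{GPRR} analyse Sandqvist's
clauses and his completeness proof by means of the Kripke frame of bases.
\end{remark}

\section{Discussion}
\label{sec:discussion}

We end with two observations. The first concerns what has been saved. Six
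lemmas about search, two of them proved by double induction, have been
replaced by two lemmas, each proved by a single induction. The final
induction on $\varphi$ has become a comparison of definitions, and
disjunction needs no argument of its own. The cost is the definition of
forcing, together with the auxiliary notion of supply. We also do not obtain
the bounds on heights of derivations recorded in~\cite{Gheorghiu}, but the
theorem does not mention them.

The saving comes from interpreting the whole clausal language. A search for
$\enc{\varphi}$ passes through the bodies of clauses of the base, and these
need not be encodings of anything. Support is not defined on them, so it
cannot serve directly as the invariant of an induction on derivations.
Forcing can. The extra connective $\cup$ causes no trouble because it is
never the main connective of a definite formula, so that
Lemma~\ref{lem:reify}(ii) never has to choose a disjunct.

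The second observation concerns the class of bases. The proof of
Theorem~\ref{thm:main} forms a new program only by adding one definite
formula to an old one. It uses finiteness only once, to choose a fresh atom
in Lemma~\ref{lem:reify}(i). The theorem therefore holds, with the same
proof, if programs and bases range over any class of sets of closed definite
formulae that is closed under adding one such formula and whose members each
omit infinitely many atoms. Sandqvist's original class, with its bound on the
level of rules, is not of this kind, and we make no claim about it.

\end{document}
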